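\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\begin{document}

\title{Split Federated Learning with Sensing Failures: A Short Convergence Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When unmanned aerial vehicles (UAVs) train a split model on data that they sense themselves, only a random subset of them contributes to each round. Hou \textit{et al}. bounded the average squared gradient norm of such a scheme, called SFLSC3. Their argument enumerates the successful subsets, estimates the interactions between pairs of UAVs, and relies on an inequality from earlier work. We give a self-contained proof that needs none of these steps. With the sensing outcome held fixed, one application of Jensen's inequality bounds the change of the loss by a linear function of the success indicators, so only their means are needed. The resulting three-term bound implies the original seven-term bound with its exact constants. It holds for every learning rate up to the inverse smoothness constant, and failures may be arbitrarily correlated across UAVs. We also identify a missing square in the original learning-rate condition.
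\end{abstract}

\begin{IEEEkeywords}
Split federated learning, unmanned aerial vehicle (UAV), probabilistic sensing, non-convex convergence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{ow-altitude} networks increasingly ask unmanned aerial vehicles (UAVs) to learn from what they sense. A small aircraft can seldom afford to train an entire neural network. Split federated learning (SFL) \cite{Thapa} therefore keeps the first layers on board and moves the others to an edge server.

Two effects complicate the analysis of such a system. The on-board layers drift apart between aggregations, and a UAV that misses its target has no gradient to contribute. Hou \textit{et al}. \cite{Hou} captured both effects in their framework for integrated sensing, communication, computation, and control, named SFLSC3. Their main result \cite[Theorem 1]{Hou} is a convergence bound, on which they base the choice of split point, aggregation interval, batch size, and UAV positions. Most of its proof is spent on the first two moments of the update over the random set of successful UAVs. This paper shows that those calculations can be omitted.

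\subsection{Related Works}
The averaged iterate and the drift estimate used below come from the analyses of local stochastic gradient descent (SGD) by Stich \cite{Stich} and Yu \textit{et al}. \cite{Yu}. Lin \textit{et al}. \cite{Lin} carried this approach over to SFL, where only the client-side layers drift. The work closest to ours in method is \cite{Yu}. Its Theorem 1 treats full participation. Its Theorem 3 represents idle workers by zero gradients and gives a bound of the same shape as ours, but for a deterministic schedule and identical data distributions. The first two steps of our descent estimate are also standard for biased SGD, as in Ajalloeian and Stich \cite[Lemma 2]{AS}.

Random participation has been studied in several neighboring models. Tang \textit{et al}. \cite{Tang} analyzed probabilistic sensing for unsplit, strongly convex learning, and supplied the pairwise estimate used in \cite{Hou}. Liu \textit{et al}. \cite{Liu} also considered UAV sensing with a strongly convex loss. Han \textit{et al}. \cite{Han} analyzed SFL with heterogeneous and possibly unavailable clients. Wei \textit{et al}. \cite{Wei} treated transmission failures in SFL by dividing each update by its success probability, a correction that SFLSC3 does not make. We know of no proof of the SFLSC3 bound other than the one in \cite{Hou}.

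\subsection{Contributions}
Our tools are classical, and the saving comes from the order in which they are applied.
\begin{itemize}
\item We use convexity \emph{before} averaging over the sensing outcome. The proof then consists of a triangle-inequality estimate, a chain of three inequalities, and a telescoping sum.
\item We recover the bound of \cite{Hou} and strengthen it. Three of its seven terms disappear, and two others are divided by the number of UAVs.
\item We show that the original bound is negative on part of its stated learning-rate range. We prove it wherever its denominator is positive, and our own bound is valid on the whole range.
\end{itemize}

Section II fixes the model, and Section III states the results. Section IV compares the proofs, and Section V concludes. The appendices contain the proofs.

\section{System Model}
An edge server and $M$ UAVs train an $L$-layer model $\bw=(\bw_c,\bw_s)$. The client-side block $\bw_c$ holds the first $L_c$ layers, and the server-side block $\bw_s$ holds the others. We recall the parts of SFLSC3 that affect convergence.

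\subsection{Split Federated Learning Model}
UAV $m$ has a local loss $\cL_m$. The objective is $\cL=\frac1M\sum_{m=1}^M\cL_m$, with minimizer $\bw^*$. At the start of round $t\ge0$, UAV $m$ is associated with the model $\bw_m^t=(\bw_{c,m}^t,\bw_s^t)$, and $\bw_m^0=\bw^0$ for all $m$. A round has three stages.

\subsubsection{Data sensing}
If UAV $m$ senses its target, it obtains a mini-batch of $b$ samples and we set $\alpha_m^t=1$. Otherwise $\alpha_m^t=0$.

\subsubsection{Model updating}
Propagation through both blocks gives a stochastic gradient $\bg_m^t=(\bg_{c,m}^t,\bg_{s,m}^t)$ at $\bw_m^t$. The model moves to $\bw_m^t-\eta\alpha_m^t\bg_m^t$, where $\eta$ is the learning rate. When $\alpha_m^t=0$, we define $\bg_m^t$ by an unused mini-batch.

\subsubsection{Aggregation}
The $M$ server-side blocks are replaced by their mean. If $I$ divides $t+1$, the same is done for the client-side blocks.

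Aggregation preserves the average $\bw^t=\frac1M\sum_m\bw_m^t$, so
\begin{equation}\label{eq:update}
\bw^{t+1}=\bw^t-\eta\bd^t,\qquad
\bd^t=\frac1M\sum_{m=1}^M\alpha_m^t\bg_m^t .
\end{equation}

\subsection{Target Sensing Model}
The outcome $\ba^t=(\alpha_1^t,\dots,\alpha_M^t)$ is drawn from a fixed law on $\{0,1\}^M$, independently of the past. The mini-batches of a round are independent of one another, of $\ba^t$, and of the past. These conventions are used implicitly in \cite[Appendices B and C]{Hou}. Define
\begin{equation}\label{eq:phi}
\varphi_m=\frac{\E[\alpha_m^t]}{M}\le\frac1M,\qquad
S=\sum_{m=1}^M\varphi_m\le1 .
\end{equation}
We allow any law with $S>0$.

The law used in \cite[Appendix B]{Hou} is that of independent successes with probabilities $q_{s,m}$, conditioned on at least one success. In that case Eq. \eqref{eq:phi} gives
\begin{equation}\label{eq:phiq}
\varphi_m=\frac{q_{s,m}}{M\big[1-\prod_{j=1}^M(1-q_{s,j})\big]},
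\end{equation}
which are the weights $\varphi_m$ of that paper.

\section{Convergence Analysis}
We bound the quantity
\begin{equation}
A_N=\frac1N\sum_{t=1}^N\E\big[\|\nabla\cL(\bw^{t-1})\|^2\big]
\end{equation}
in terms of the finite initial gap $\vartheta=\E[\cL(\bw^0)]-\cL(\bw^*)$.

\subsection{Basic Assumptions}
We keep the assumptions of \cite{Hou} and their numbering. Each holds for all $m$, $\bw$, and $\bw'$, with $\bg_m$ denoting a stochastic gradient at $\bw$. The layerwise constants enter only through $\sigma^2=\sum_{l=1}^{L}\sigma_l^2$ and $G^2=\sum_{l=1}^{L_c}G_l^2$.

\textbf{Assumption 1} (Smoothness).
\[
\|\nabla\cL_m(\bw)-\nabla\cL_m(\bw')\|\le\beta\|\bw-\bw'\|.
\]

\textbf{Assumption 2} (Variance and second moment).
\[
\E\big[\|\bg_m-\nabla\cL_m(\bw)\|^2\big]\le\frac{\sigma^2}{b},\qquad
\E\big[\|\bg_{c,m}\|^2\big]\le G^2 .
\]

\textbf{Assumption 3} (Heterogeneity). \textit{For constants $\Lambda_m>0$,}
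\[
\E\big[\|\nabla\cL_m(\bw)-\nabla\cL(\bw)\|^2\big]\le\Lambda_m^2 .
\]

\textbf{Assumption 4} (Unbiasedness).
\[
\E[\bg_m]=\nabla\cL_m(\bw).
\]

In \cite{Hou} the bound $G^2$ is imposed on all of $\bg_m$, which implies the version above. Assumption 3 is needed only in expectation at the iterates $\bw^t$. By Assumption 1, $\nabla\cL$ is $\beta$-Lipschitz, and integration along a segment gives the usual inequality
\begin{equation}\label{eq:smooth}
\cL(\bw+\bx)\le\cL(\bw)+\langle\nabla\cL(\bw),\bx\rangle+\frac\beta2\|\bx\|^2 .
\end{equation}

\subsection{Convergence Bound}
The first statement measures how far one UAV's gradient is from the global gradient. It combines Assumption 3 with the drift estimate of \cite{Stich,Yu,Lin}, which we reprove.

\begin{Lemma}\label{lem}
Let $D_m=\Lambda_m+2\beta\eta(I-1)G$. Under Assumptions 1--3, for every $m$ and $t$,
\begin{equation}
\E\big[\|\nabla\cL_m(\bw_m^t)-\nabla\cL(\bw^t)\|^2\big]\le D_m^2 .
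\end{equation}
\end{Lemma}
\begin{proof}
Given in Appendix A.
\end{proof}

\begin{theorem}\label{thm}
Let Assumptions 1--4 hold and let $0<\eta\le1/\beta$. For every $N\ge1$,
\begin{equation}\label{eq:main}
A_N\le\frac{2\vartheta}{\eta SN}+\frac{\beta\eta\sigma^2}{Mb}
+\sum_{m=1}^M\frac{\varphi_m}{S}D_m^2 .
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix B.
\end{proof}

To state the original result, let $\bar q_s$ be the mean of the $q_{s,m}$ and put
\begin{equation}\label{eq:B}
\begin{aligned}
B_N={}&\frac{\vartheta}{N}+\frac{\beta\eta^2\sigma^2}{Mb}
+\eta\sum_{m=1}^M\Lambda_m^2+4M\beta^2\eta^3I^2G^2\\
&+\frac{2\beta\eta^2}{M^2}\sum_{m=1}^M\Lambda_m^2+16\beta^3\eta^4I^2G^2\\
&+2\beta\eta^2\sum_{m=1}^M\kappa_m\big((q_{s,m}-\bar q_s)^2+\bar q_s^2\big)\Lambda_m^2 .
\end{aligned}
\end{equation}
The $\kappa_m$ are nonnegative coefficients that \cite{Hou} takes from \cite{Tang}. Their values play no role here.

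\begin{corollary}[The bound of {\cite[Theorem 1]{Hou}}]\label{cor}
Under the hypotheses of Theorem \ref{thm}, for any $\kappa_m\ge0$,
\begin{equation}\label{eq:cleared}
(\eta S^2-8\beta\eta^2)A_N\le2B_N .
\end{equation}
In particular, for $0<\eta<S^2/(8\beta)$,
\begin{equation}\label{eq:orig}
A_N\le\frac{2B_N}{\eta S^2-8\beta\eta^2}.
\end{equation}
\end{corollary}
\begin{proof}
Given in Appendix C.
\end{proof}

In \cite{Hou}, Eq. \eqref{eq:orig} is stated for $0<\eta<S/(8\beta)$. Appendix D of that paper requires a positive denominator, and the square on $S$ is lost when this requirement is solved for $\eta$. The square is necessary. The right side of Eq. \eqref{eq:orig} is undefined at $\eta=S^2/(8\beta)$ and negative for larger $\eta$, whereas $A_N\ge0$. For example, $M=2$ and $q_{s,1}=q_{s,2}=1/2$ give $S=2/3$. Then $\eta=1/(15\beta)$ meets the printed condition and makes the bound negative. Thus Corollary \ref{cor} proves Eq. \eqref{eq:orig} for every learning rate at which it can hold, and Eqs. \eqref{eq:main} and \eqref{eq:cleared} cover the entire printed range.

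Theorem \ref{thm} also gives the number of rounds needed for a target accuracy.

\begin{corollary}
In Theorem \ref{thm}, take the weights of Eq. \eqref{eq:phiq} with $q_{s,m}=q_s$ for all $m$. Let
$\Gamma=\frac{\beta\eta\sigma^2}{Mb}+\frac1M\sum_mD_m^2$ and $\varepsilon>\Gamma$. Then $A_N\le\varepsilon$ whenever
\begin{equation}
N\ge\frac{2\vartheta\,[1-(1-q_s)^M]}{\eta q_s(\varepsilon-\Gamma)} .
\end{equation}
\end{corollary}
\begin{proof}
Substitute $\varphi_m/S=1/M$ and $S=q_s/[1-(1-q_s)^M]$ in Eq. \eqref{eq:main}.
\end{proof}

\section{Comparison and Discussions}
\subsection{Comparison of the Proofs}
The proof in \cite{Hou} averages the linear and quadratic terms of Eq. \eqref{eq:smooth} separately over the sensing outcome. The linear term is expanded over subsets of UAVs. The quadratic term contains the products $\alpha_i^t\alpha_j^t$ and is split into four parts, one of which needs a second subset expansion and the estimate from \cite{Tang}. A positive multiple of $\|\nabla\cL\|^2$ remains and must be absorbed, which restricts the learning rate.

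We keep the two terms together in the function
\[
Q(\bx)=\|\bx\|^2-2\langle\nabla\cL(\bw^t),\bx\rangle .
\]
Since $Q$ is convex, each UAV can be treated alone. Since $Q(\boldsymbol 0)=0$, a failed UAV contributes nothing. The bound is therefore linear in $\ba^t$ before that vector is averaged, and the subset expansions, pairwise estimate, and absorption step all disappear. The single chain in Eq. \eqref{eq:chain} takes the place of Lemmas 2 and 3 of \cite{Hou}.

Even with full participation, the proof of \cite[Theorem 1]{Yu} uses a drift estimate, smoothness, a variance decomposition, and Jensen's inequality. Our proof handles random failures and heterogeneous data with the same four ingredients and one appeal to Assumption 3.

\subsection{The Heterogeneity Term}
Like the original bound, Eq. \eqref{eq:main} has a heterogeneity term that does not vanish with $\eta$. This term can be avoided under full participation \cite{Yu}, but in general its coefficient cannot be lowered. Let $x$ be a client-side coordinate, and take $M=2$, $I=1$, $\cL_1=0$, and $\cL_2=2\Lambda\sin x$, with exact gradients. Assumption 3 holds with $\Lambda_1=\Lambda_2=\Lambda$. If $x^0=0$ and only UAV 1 ever succeeds, the model never moves. Hence $A_N=\Lambda^2$, which is the limit of the right side of Eq. \eqref{eq:main} as $N\to\infty$.

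\section{Conclusion}
The convergence bound of SFLSC3 follows from applying convexity to each sensing outcome and averaging afterwards. Only the marginal success probabilities enter the argument. The shorter proof gives a smaller bound, permits correlated failures, and extends the learning-rate range to $\eta\le1/\beta$.

\section*{APPENDIX A}
We use the triangle inequality for the norm $\rms{\bx}=(\E[\|\bx\|^2])^{1/2}$. The difference $\bw_m^t-\bw^t$ has zero server-side block, and it vanishes whenever $I$ divides $t$. In each of the at most $I-1$ rounds $\tau$ since the last such time, its client-side block has changed by
\[
-\eta\alpha_m^\tau\bg_{c,m}^\tau+\frac\eta M\sum_{j=1}^M\alpha_j^\tau\bg_{c,j}^\tau .
\]
By Assumption 2, this vector has rms norm at most $2\eta G$. Inserting $\nabla\cL_m(\bw^t)$ and using Assumptions 1 and 3, we get
\[
\begin{aligned}
\rms{\nabla\cL_m(\bw_m^t)-\nabla\cL(\bw^t)}
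&\le\beta\rms{\bw_m^t-\bw^t}+\Lambda_m\\
&\le2\beta\eta(I-1)G+\Lambda_m .
\end{aligned}
\]
This proves Lemma \ref{lem}.\hfill$\square$

\section*{APPENDIX B}
Fix $t$, and let $\E_t$ denote expectation given the past \emph{and} $\ba^t$. Write $\bu=\nabla\cL(\bw^t)$, $\bh_m=\nabla\cL_m(\bw_m^t)$, and $\nu=\beta\eta\sigma^2/(Mb)$. Under $\E_t$, the direction $\bd^t$ is a sum of independent vectors. By Assumptions 2 and 4, it has mean $\bv=\frac1M\sum_m\alpha_m^t\bh_m$ and variance at most $\frac{\sigma^2}{M^2b}\sum_m\alpha_m^t$. Therefore
\begin{equation}\label{eq:chain}
\begin{aligned}
\frac2\eta\,\E_t&\big[\cL(\bw^{t+1})-\cL(\bw^t)\big]\\
&\overset{(a)}{\le}\beta\eta\,\E_t\big[\|\bd^t\|^2\big]-2\langle\bu,\bv\rangle\\
&\overset{(b)}{\le}\|\bv\|^2-2\langle\bu,\bv\rangle+\frac{\nu}{M}\sum_{m=1}^M\alpha_m^t\\
&\overset{(c)}{\le}\sum_{m=1}^M\frac{\alpha_m^t}{M}\Big(\|\bh_m-\bu\|^2-\|\bu\|^2+\nu\Big).
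\end{aligned}
\end{equation}
Here $(a)$ follows from Eqs. \eqref{eq:update} and \eqref{eq:smooth}. Step $(b)$ writes the second moment as the squared mean plus the variance, and uses $\beta\eta\le1$. Step $(c)$ is Jensen's inequality for the convex function $Q(\bx)=\|\bx-\bu\|^2-\|\bu\|^2$, which vanishes at the origin:
\[
Q(\bv)\le\frac1M\sum_{m=1}^MQ(\alpha_m^t\bh_m)=\frac1M\sum_{m=1}^M\alpha_m^tQ(\bh_m).
\]

The parenthesis in the last line of Eq. \eqref{eq:chain} is determined by the past, so it is independent of $\alpha_m^t$. Taking expectations replaces $\alpha_m^t/M$ by $\varphi_m$, and Lemma \ref{lem} yields
\[
\begin{aligned}
S\,\E\big[\|\nabla\cL(\bw^t)\|^2\big]&+\frac2\eta\E[\cL(\bw^{t+1})]\\
&\le\frac2\eta\E[\cL(\bw^t)]+S\nu+\sum_{m=1}^M\varphi_mD_m^2 .
\end{aligned}
\]
Since $\cL$ is bounded below, all these expectations are finite by induction on $t$. Sum over $t=0,\dots,N-1$, use $\cL(\bw^N)\ge\cL(\bw^*)$, and divide by $SN$. This proves Theorem \ref{thm}.\hfill$\square$

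\section*{APPENDIX C}
We have $S\le1$, $\varphi_m\le1/M$, and $D_m^2\le2\Lambda_m^2+8\beta^2\eta^2I^2G^2$. Hence Theorem \ref{thm} gives
\[
\begin{aligned}
&\frac{\eta S^2-8\beta\eta^2}{2}A_N\le\frac{\eta S}{2}A_N\\
&\quad\le\frac\vartheta N+\frac{\beta\eta^2\sigma^2}{2Mb}
+\frac\eta M\sum_{m=1}^M\Lambda_m^2+4\beta^2\eta^3I^2G^2 .
\end{aligned}
\]
Each of these four terms is at most the corresponding term in the first line of Eq. \eqref{eq:B}, and the remaining terms of $B_N$ are nonnegative. This proves Eq. \eqref{eq:cleared}. If $0<\eta<S^2/(8\beta)$, then $\eta\le1/\beta$ and $\eta S^2-8\beta\eta^2>0$, so division gives Eq. \eqref{eq:orig}.\hfill$\square$

\end{document}
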